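\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{p_{\mathrm{fail}}}
\newcommand{\xs}{x_\star}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Sharp Bandwidth Threshold for\\ Smoothed Robust Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothed robust phase retrieval (SRPR) estimates a signal in $\R^p$ from $n$ quadratic measurements by minimizing an $\ell_1$-loss convolved with a kernel of bandwidth $\delta$. The existing guarantee against spurious local minima requires $n\ge C_\delta\,p\log p$ Gaussian measurements, with an unspecified dependence on $\delta$. This paper determines, up to constant factors, how much smoothing is needed. With a fraction $\pf$ of arbitrary corruptions and additive errors bounded by $\gamma$, the threshold is
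\[
\delta\ \asymp\ \pf+\gamma+\frac pn\log^2\frac{en}{p}.
\]
(1) For any bandwidth between this level and $1$, with high probability the objective has exactly two local minima, both global, and all other stationary points are strict saddles. In particular, $O(p)$ measurements suffice for a fixed bandwidth. (2) Each of the three terms is necessary, including the squared logarithm, so the noiseless sample complexity is of order $p\,\delta^{-1}\log^2(e/\delta)$. We also prove local strong convexity and reduce the error due to bounded noise from $\sqrt{\delta\gamma}$ to the optimal order $\gamma$.
\end{abstract}

\section{Introduction}

Phase retrieval asks for a vector $\xs\in\R^p$, up to sign, given sensing vectors $a_1,\dots,a_n$ and the intensities $(a_i^\top\xs)^2$. The natural objectives are nonconvex, yet local search often succeeds from a random start. One explanation is a \emph{benign landscape}: all local minima are global, and the Hessian has a negative eigenvalue at every other stationary point. For exact Gaussian measurements, Sun, Qu and Wright \cite{sqw} proved this for least squares. In the real case $O(p\log p)$ measurements suffice for that loss \cite{chlw1}, and $O(p)$ suffice for a smoothed amplitude loss \cite{chlw2}. Overparametrized formulations are treated in \cite{mcrae}.

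Measured intensities are rarely exact. We consider the model
\begin{equation}\label{model}
b_i=\begin{cases}(a_i^\top\xs)^2+\tau_i,& i\in\I_1,\\ \xi_i,& i\in\I_2,\end{cases}
\end{equation}
where $|\tau_i|\le\gamma$, the values $\xi_i\ge0$ are arbitrary, and $\pf=|\I_2|/n$. The $\ell_1$-loss $n^{-1}\sum_i|(a_i^\top x)^2-b_i|$ is robust in this model. Its global minimizers, its geometry near the signal, and the location of its noiseless stationary points are well understood \cite{dr,ddp,hlx,lrz}. Its landscape, however, is not benign. Wang, D\'iaz and Jiang \cite{wdj} recently showed that, for exact data and fixed $p\ge4$, it has a spurious local minimum with probability exceeding $0.136$ as $n\to\infty$.

Zheng and Xue \cite{zx} introduced smoothed robust phase retrieval (SRPR), whose objective $F_\delta$ replaces the absolute value by its convolution with a kernel of bandwidth $\delta$. Their Theorem 4 excludes spurious local minima for exact data when $\delta$ is small and $n\ge C_\delta\,p\log p$. Their Theorems 5 and 6 state that, if also $\pf$ is small and $\gamma\lesssim\delta^2$, all local minima lie within $O(\sqrt{\delta\gamma}+\delta\pf)$ of $\pm\xs$. Thus a fixed amount of smoothing removes the spurious minima found in \cite{wdj}. Neither paper says how much is needed. The question matters because the bias caused by corruptions grows with $\delta$.

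We show that the answer, up to constants depending only on the kernel, is
\begin{equation}\label{threshold}
\delta\ \gtrsim\ \pf+\gamma+\frac pn\log^2\frac{en}{p}.
\end{equation}
Our contributions are as follows.

Firstly, \eqref{threshold} is sufficient for every $\delta\le1$ and every kernel allowed in \cite{zx} (Theorem \ref{thm:main}). This removes the factor $\log p$, makes the dependence on $\delta$ explicit, and relaxes $\gamma\lesssim\delta^2$ to $\gamma\lesssim\delta$. The conclusion is also stronger. Even with corruptions, the local minimum is unique up to sign and $F_\delta$ is strongly convex around it. The noise contributes $O(\gamma)$ to its error.

Secondly, the last term of \eqref{threshold} is necessary (Theorem \ref{thm:noiseless}). For exact data and any fixed ratio $n/p$ between a constant and $c\,\delta^{-1}\log^2(e/\delta)$, spurious local minima exist with probability exponentially close to one as $p\to\infty$. The result of \cite{wdj} concerns $\delta=0$ in fixed dimension. In the proportional regime, first-moment Kac--Rice formulas \cite{ams,mbb} bound the number of local minima from above, but do not give existence.

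Thirdly, the first two terms of \eqref{threshold} are necessary however large $n$ is (Theorem \ref{thm:converse}). This also corrects the quantifiers in Theorems 5 and 6 of the September 2024 version of \cite{zx}. There the admissible corruption level is chosen before $\delta$, and in that form the statements fail. The level must be $O(\delta)$.

Section \ref{sec:method} sets up the problem and gives the local geometry. Sections \ref{sec:noiseless} and \ref{sec:noise} treat exact and noisy data, and Section \ref{sec:conclusion} concludes. All proofs are given in full in the appendices.

\section{Methodology}\label{sec:method}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Delta(x)=\min\{\|x-\xs\|,\|x+\xs\|\}$. The matrix with rows $a_i^\top$ is $A$, and $A_S$ consists of the rows in $S$. We abbreviate $v_i=a_i^\top\xs$ and $u_i=a_i^\top x$, and drop the index for a generic $a\sim N(0,I_p)$. Unless stated otherwise, positive constants $c,C$ depend only on the kernel. Unnumbered constants may change from line to line.

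\subsection{A General Framework}

We work in the Gaussian setting of \cite{zx}. Assumptions \ref{ass:data} and \ref{ass:kernel} are in force throughout.

\begin{assumption}\label{ass:data}
We have $p\ge3$ and $\|\xs\|=1$, and $a_1,\dots,a_n$ are independent $N(0,I_p)$ vectors. The data follow \eqref{model} for a fixed partition $[n]=\I_1\cup\I_2$, with $n_2=|\I_2|$. The values $\tau_i\in[-\gamma,\gamma]$ and $\xi_i\ge0$ may depend on $A$ in any way.
\end{assumption}

For a function $\Psi$ put $\Psi_\delta(t)=\Psi(t/\delta)/\delta$. The SRPR objective with kernel $K$ is
\[
F_\delta(x)=\frac1n\sum_{i=1}^n l\big((a_i^\top x)^2-b_i\big),\qquad l(t)=\int|y|\,K_\delta(t-y)\,dy .
\]

\subsection{Convolution-type Smoothing}

\begin{assumption}\label{ass:kernel}
$K$ is an even probability density with $K(0)>0$. Both $K$ and $\bar K(t)=tK(t)$ are bounded and Lipschitz, and $\bar K$ is integrable.
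\end{assumption}

Since $l'(t)=2\int_0^{t/\delta}K$, the function $l'$ is odd and nondecreasing, $|l'|\le1$, and $l''=2K_\delta\le C/\delta$. For $t\ge0$,
\begin{equation}\label{loss}
t\le l(t)\le t+C\delta,\qquad l'(t)\ge c\min\{t/\delta,1\},\qquad l(t)-l(0)\ge\frac{c\,t^2}{\max\{\delta,t\}} .
\end{equation}
We handle bounded noise through the envelope $K^\eta(t)=\sup_{|t'-t|\le\eta}K(t')$.

\begin{lemma}\label{lem:kernel}
(a) $K^1$ is integrable, $\int(K^\eta-K)\to0$ as $\eta\to0$, and $\int\min\{K,\eta\}\le C\sqrt\eta$.

(b) Suppose that $\|x\|\le H$ and $\dist(x,\R\xs)\ge1/H$. There are $c,C$ depending only on $H$ such that, for all $\Psi\ge0$ and $\delta>0$,
\[
\E\big[|u|\,e^{c(u^2+v^2)}\,\Psi_\delta(u^2-v^2)\big]\le C\int\Psi .
\]
\end{lemma}

\subsection{Properties of the Smoothed Objective Function}

Define
\[
\widehat\Gamma(x)=\frac1n\sum_i l'(u_i^2-b_i)a_ia_i^\top,\qquad \Omega(u,b)=2l'(u^2-b)+8u^2K_\delta(u^2-b)\ge-2 .
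\]
Then $\nabla F_\delta(x)=2\widehat\Gamma(x)x$ and $\nabla^2F_\delta(x)=n^{-1}\sum_i\Omega(u_i,b_i)a_ia_i^\top$. Near the signal, \cite{zx} used a Polyak--\L ojasiewicz inequality in place of a lower bound on the Hessian. The next lemma supplies such a lower bound, even for noisy data.

\begin{lemma}[Local strong convexity]\label{lem:local}
There are constants $c_0,c_1>0$ with the following property. Let $0<\delta\le1$ and let $\pf+\gamma/\delta+p/n$ be at most a sufficiently small constant. With probability at least $1-Ce^{-cn}$, for all admissible $\tau,\xi$:
\begin{enumerate}
\item[(a)] $\nabla^2F_\delta(x)\succeq\frac{K(0)}{8\delta}I_p$ whenever $\Delta(x)\le c_1\delta$;
\item[(b)] the set $\{x:\Delta(x)\le\max(c_0,c_1\delta)\}$ contains exactly two stationary points $\pm\hat x$. They satisfy $\Delta(\hat x)<c_1\delta$ and
\begin{equation}\label{radius}
\Delta(\hat x)\le C\Big(\gamma+\frac{\delta}{n}\,\|A_{\I_2}\|\,\|A_{\I_2}\xs\|\Big).
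\end{equation}
\end{enumerate}
\end{lemma}

\section{Landscape Analysis in the Noiseless Case}\label{sec:noiseless}

In this section $\pf=\gamma=0$.

\subsection{Population Landscape}

Let $f_\delta(x)=\E\,l(u^2-v^2)$ and $\Gamma(x)=\E[l'(u^2-v^2)aa^\top]$, so that $\nabla f_\delta(x)=2\Gamma(x)x$. Here we also allow $\delta=0$, with $l=|\cdot|$ and $l'=\operatorname{sign}$. The stationary points of $f_\delta$ were found in \cite{ddp} for $\delta=0$ and in \cite{zx} for $\delta>0$. We need a version that is uniform in $\delta$.

\begin{lemma}\label{lem:pop}
Let $z,v$ be independent standard normal variables. For $\delta\in[0,1]$, the function $s\mapsto\E[z^2l'(s^2z^2-v^2)]$ is strictly increasing on $(0,\infty)$ and has a zero $s_\delta$, which is continuous in $\delta$. Put
\[
S_0=\{x:x^\top\xs=0,\ \|x\|=s_\delta\}.
\]
Then $\nabla f_\delta=0$ on $S_0$, and there are constants $M,c_2>0$ such that, for all $\delta\in[0,1]$:
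\begin{enumerate}
\item[(a)] $\Gamma(x)\preceq-c_2I_p$ if $\|x\|\le c_2$, and $x^\top\Gamma(x)x\ge M^2/2$ if $\|x\|=M$;
\item[(b)] for each $\epsilon>0$, we have $\|\Gamma(x)x\|\ge c(K,\epsilon)>0$ if $\|x\|\le M$ and $\dist(x,S_0\cup\{0,\pm\xs\})\ge\epsilon$;
\item[(c)] $\xs^\top\nabla^2f_\delta(x)\xs\le-c_2$ and $\dist(x,\R\xs)\ge c_2$ if $\dist(x,S_0)\le c_2$.
\end{enumerate}
\end{lemma}

\subsection{Empirical Landscape}

The following theorem identifies the sample size at which $F_\delta$ inherits this geometry.

\begin{theorem}\label{thm:noiseless}
There are constants $C_0,\alpha_0,c_3>0$ such that the following hold for all $\delta\in(0,1]$ when $\pf=\gamma=0$.
\begin{enumerate}
\item[(a)] If $n\ge C_0\,p\,\delta^{-1}\log^2(e/\delta)$, then with probability at least $1-C\exp\{-c(p+\sqrt{n\delta/p})\}$ the only local minima of $F_\delta$ are $\pm\xs$.
\item[(b)] Fix $\alpha$ with $\alpha_0\le\alpha\le c_3\,\delta^{-1}\log^2(e/\delta)$, and let $n=\lceil\alpha p\rceil$. There is $c_\alpha>0$ such that, for all sufficiently large $p$, with probability at least $1-e^{-c_\alpha p}$, $F_\delta$ has a local minimum $x$ with $|x^\top\xs|\le1/\alpha$.
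\end{enumerate}
\end{theorem}

Part (a) is a special case of Theorem \ref{thm:main} below. We outline the idea of (b), which is proved in Appendix \ref{app:lower}. A measurement that is fitted at $x$ adds about $v_i^4/(n\delta)$ to the curvature along $\xs$. Suppose that a multiple of $p$ measurements with $v_i^2\asymp\log\alpha$ are fitted at a nearly stationary point close to $S_0$. Together they add $\log^2\alpha/(\alpha\delta)$, which overcomes the negative population curvature in the range of (b).

Any given point is exponentially unlikely to have these properties. We therefore plant them at a random point, and show that this point is then surrounded by a barrier. A second moment bound shows that such a barrier exists in the original model with probability $e^{-o(p)}$. Gaussian concentration then raises this probability to nearly one. Combining a second moment bound with concentration goes back to Frieze \cite{frieze}, and transfer from a planted model is used in \cite{ac}. Second moments of the number of critical points appear in \cite{subag,wdj}.

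\section{Empirical Landscape in the Presence of Noise}\label{sec:noise}

\subsection{Benign Landscape with Corruptions and Bounded Noise}

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$. There are constants $C_0,C,c>0$, depending only on $K$ and $\epsilon$, with the following property. Let $0<\delta\le1$ and suppose that
\begin{equation}\label{condition}
\pf+\gamma\le\frac{\delta}{C_0},\qquad n\ge C_0\,\frac p\delta\,\log^2\frac e\delta .
\end{equation}
With probability at least $1-C\exp\{-c(p+\sqrt{n\delta/p})\}$, for all admissible $\tau,\xi$:
\begin{enumerate}
\item[(a)] $F_\delta$ has exactly two local minima $\pm\hat x$. They are global minima, and the conclusions of Lemma \ref{lem:local} hold.
\item[(b)] Every other stationary point $x$ satisfies $\lambda_{\min}(\nabla^2F_\delta(x))\le-c$, and either $x=0$ or $\dist(x,S_0)\le\epsilon$.
\end{enumerate}
If $n_2=0$, then \eqref{radius} reads $\Delta(\hat x)\le C\gamma$. Otherwise, outside a further event of probability $2e^{-n_2/2}$,
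\[
\Delta(\hat x)\le C\Big\{\gamma+\delta\big(\pf+\sqrt{\pf\,p/n}\big)\Big\}.
\]
\end{theorem}

The failure probability in the first statement is at most $C\exp\{-c(n\delta)^{1/3}\}$, compared with $O(1/n)$ in \cite{zx}. When $n_2\ge p$ the error is $O(\gamma+\delta\pf)$. The next theorem shows that this error and the first condition in \eqref{condition} are both of the best possible order.

\begin{theorem}\label{thm:converse}
(a) There are constants $C_1,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $\max\{\pf,\gamma\}\ge C_1\delta$. Then there is an admissible choice of $\tau,\xi$ such that, if $n\ge C_\delta p$, with probability at least $1-Ce^{-c_\delta n}$, $F_\delta$ has a local minimum $x$ with $\Delta(x)\ge1/2$. Here $C_\delta,c_\delta>0$ depend only on $K$ and $\delta$.

(b) Let $\gamma\le\delta\le1$, $\pf\le1/2$ and $n\ge4p$, and take $\tau_i=\gamma$ and $\xi_i=v_i^2+1$. With probability at least $1-C/n-Ce^{-cn_2}\one[n_2>0]$, every stationary point satisfies $\Delta(x)\ge c(\gamma+\delta\pf)$.
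\end{theorem}

\subsection{Sketch of Proof}

Put
\[
\alpha=n/p,\qquad L=\log(e\alpha),\qquad B=\sqrt{\alpha\delta}.
\]
Since $L=\log(e/\delta)+2\log B$, the sample condition in \eqref{condition} makes $B/L$ as large as we wish when $C_0$ is large. Conversely, $B\ge L\ge1$ implies $\log(e/\delta)\le L$. Hence, for $n\ge p$, \eqref{condition} and \eqref{threshold} are equivalent up to constants.

As in \cite{zx}, we locate the stationary points through the gradient and then exhibit negative curvature near $S_0$. There the curvature is tested along $\xs$, which is too costly for us. A single corrupted measurement can be fitted at a point with $u_i^2\asymp p$. It then adds about $pv_i^2/(n\delta)$ to the curvature along $\xs$, and $\max_iv_i^2\asymp\log n$. We use instead a nearby direction all of whose measurements are moderate. The construction is in the spirit of Kashin representations \cite{lv}.

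\begin{lemma}[A flat escape direction]\label{lem:flat}
Fix $\eta\in(0,1)$. If $\delta\le1$, $n\ge p$ and $B/L\ge C(\eta)$, then with probability at least $1-e^{-c(\eta)(p+B)}$ there is $h_\star\in\R^p$ with $\|h_\star-\xs\|\le\eta$ and $\max_i(a_i^\top h_\star)^2\le B$.
\end{lemma}

The direction $h_\star$ depends on the data, so we need concentration that is uniform in both the point and the direction.

\begin{lemma}[Uniform concentration]\label{lem:conc}
Fix $H\ge2$ and $\eta\in(0,1)$. Let $\mathcal X\subset\{(x,h):\|x\|,\|h\|\le H\}$. For deterministic functions $\psi_i:\R^3\to\R$ write $\psi_i[x,h]=\psi_i(a_i^\top x,a_i^\top h,v_i)$, and assume that:
\begin{enumerate}
\item[(i)] $|\psi_i(u,y,v)|\le H(B/\delta)(u^2+y^2)$;
\item[(ii)] $\psi_i$ is $H\alpha^8$-Lipschitz in $(u,y)$ on $[-\alpha,\alpha]^3$;
\item[(iii)] $n^{-1}\sum_i\E\big[\psi_i[x,h]^2\exp\{\delta|\psi_i[x,h]|/(HB)\}\big]\le H/\delta$ on $\mathcal X$.
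\end{enumerate}
If $\delta\le1$, $n\ge p$ and $B/L\ge C(H,\eta)$, then with probability at least $1-4e^{-c(H,\eta)pB}$,
\[
\sup_{(x,h)\in\mathcal X}\Big|\frac1n\sum_i\big(\psi_i[x,h]-\E\psi_i[x,h]\big)\Big|\le\eta .
\]
\end{lemma}

Each lemma accounts for one logarithm. The clipping level $B$ must exceed $L$, and the exponent $n\delta/B$ in the tail bound must exceed the entropy $pL$ of a net.

For Theorem \ref{thm:converse}(a), the adversary makes a fraction of order $\delta$ of the measurements agree exactly with one point of $S_0$. Either corruptions or bounded noise can achieve this.

\section{Conclusion}\label{sec:conclusion}

The smallest bandwidth that guarantees a benign landscape for SRPR has order $\pf+\gamma+(p/n)\log^2(en/p)$. Above it, the local minimum is unique up to sign. Below it, sampling fluctuations, corruptions and bounded noise can each create a spurious minimum. Our bounds match in order but not in their constants, and the lower bound on the sample size is proved for $p\to\infty$ with $n/p$ fixed. We have not treated complex measurements or an adaptively chosen set $\I_2$.

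\appendix

\section{Standard Tools}

Let $G$ be an $n\times d$ standard Gaussian matrix and $t\ge0$. We use the following facts.
\begin{enumerate}
\item[(T1)] A $1$-Lipschitz function of a standard Gaussian vector $g$ falls below its mean by more than $t$ with probability at most $e^{-t^2/2}$. For a closed set $\mathcal E$, $P(g\in\mathcal E)\,P(\dist(g,\mathcal E)>t)\le e^{-t^2/4}$ \cite{ledoux}.
\item[(T2)] $\|G\|\le\sqrt n+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$ \cite{ver}. By a union bound, for $1\le k\le n$, with probability at least $1-e^{-t}$,
\[
\max_{|S|\le k}\|G_S\|^2\le C\{d+k\log(en/k)+t\}.
\]
\item[(T3)] For a fixed $\Sigma\succeq0$, with probability at least $1-2e^{-d}$,
\[
\|G^\top\Sigma G-\operatorname{tr}(\Sigma)I_d\|\le C(\sqrt d\,\|\Sigma\|_F+d\|\Sigma\|).
\]
For $n\ge d+t$ i.i.d.\ vectors in $\R^d$ with bounded sub-Gaussian norm, the empirical second moment matrix is within $C\sqrt{(d+t)/n}$ of its mean with probability at least $1-2e^{-t}$. Both follow from Bernstein's inequality on a $1/4$-net \cite[Ch.~2, 4]{ver}.
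\item[(T4)] For $m$ i.i.d.\ points in $\R^d$, with probability at least $1-e^{-2mt^2}$, the empirical frequencies of all half-spaces are within $C\sqrt{d/m}+t$ of their probabilities. This is the VC inequality \cite[Ch.~8]{ver} combined with bounded differences.
\item[(T5)] (Gordon \cite{gordon}.) For standard Gaussian $g\in\R^n$, $g'\in\R^d$ and continuous $\psi$,
\[
\E\min_{\|y\|=1}\{\|G^\top y\|+\psi(y)\}\ge\E\|g'\|+\E\min_{\|y\|=1}\{g^\top y+\psi(y)\}.
\]
\end{enumerate}

\section{Proofs of Lemmas \ref{lem:kernel}--\ref{lem:pop}}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
(a) For $j\ge1$ let $m_j=\sup_{[j,j+1]}\bar K$. Since $\bar K$ is bounded and Lipschitz, $\int_j^{j+1}\bar K\ge cm_j^2$, so $\sum m_j^2<\infty$. By Cauchy--Schwarz, $\sum_j\sup_{[j,j+1]}K\le\sum_jm_j/j<\infty$. Thus $K^1$ is integrable, and the limit follows by dominated convergence. For the last bound, split the integral at $|t|=\eta^{-1/2}$ and use $\int|\bar K|<\infty$.

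(b) The density of $(u,v)$ is at most $Ce^{-2c(u^2+v^2)}$. For each $v$, the substitution $t=(u^2-v^2)/\delta$ gives $\int|u|\Psi_\delta(u^2-v^2)\,du\le\int\Psi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $\nu$ be a small constant, and assume that $\pf$, $\gamma/\delta$ and $p/n$ are small relative to $\nu$. By (T2)--(T4), the following hold with probability $1-Ce^{-cn}$:
\begin{itemize}
\item $\|A\|\le2\sqrt n$, and $\|A_S\|^2\le C\sqrt\nu\,n$ whenever $|S|\le9\nu n$;
\item $\|A_{\I_2}\|^2/n$ is below any prescribed constant;
\item $n^{-1}\sum_i\one[|v_i|\ge1]a_ia_i^\top\succeq I_p/4$, since $P(|v|\ge1)>0.3$;
\item for each $h\ne0$, at most $n/4$ indices have $|a_i^\top h|\le\|h\|/4$, since $P(|v|\le1/4)<0.2$.
\end{itemize}
As $F_\delta$ is even, it suffices to work near $\xs$. Put $h=x-\xs$ and $y_i=a_i^\top h$.

(a) Let $\|h\|\le\nu^2\delta$. Let $S$ consist of $\I_2$ and the indices with $|y_i|>\nu^{3/2}\delta$ or $|v_i|>\nu^{-1/2}$. The bound on $\|A\|$ gives $|S|\le9\nu n$. For $i\notin S$ we have $|u_i^2-b_i|\le4\nu\delta$, and $u_i^2\ge1/4$ if $|v_i|\ge1$. For small $\nu$ this gives
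\[
\Omega(u_i,b_i)\ge-C\nu+\delta^{-1}K(0)\one[|v_i|\ge1],\qquad i\notin S.
\]
Using $\Omega\ge-2$ on $S$, we obtain
\[
\nabla^2F_\delta(x)\succeq\Big\{\frac{K(0)}\delta\Big(\frac14-C\sqrt\nu\Big)-C\sqrt\nu\Big\}I_p\succeq\frac{K(0)}{8\delta}I_p .
\]
Fix such a $\nu$ and set $c_1=\nu^2$.

(b) Since $|l'(\tau_i)|\le C\gamma/\delta$,
\[
\|\nabla F_\delta(\xs)\|\le C\gamma/\delta+2\|A_{\I_2}\|\,\|A_{\I_2}\xs\|/n<K(0)c_1/8 .
\]
By (a), $h^\top\nabla F_\delta(x)>0$ when $\|h\|=c_1\delta$. So the ball $\|h\|\le c_1\delta$ contains exactly one stationary point $\hat x$, it is interior, and $\|\hat x-\xs\|\le8\delta\|\nabla F_\delta(\xs)\|/K(0)$. This is \eqref{radius}.

For $c_1\delta\le\|h\|\le1$ we use the small-ball argument behind sharpness \cite{dr,zx}. Put $r_i=u_i^2-v_i^2=y_i\,a_i^\top(x+\xs)$, so that $2u_iy_i=r_i+y_i^2$. Every inlier has $l'(r_i-\tau_i)r_i\ge-\gamma$. At least $n/4$ inliers have $|r_i|\ge\|h\|/16\ge2\gamma$, and for these $l'(r_i-\tau_i)r_i\ge cc_1\|h\|$ by \eqref{loss}. Hence
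\[
h^\top\nabla F_\delta(x)\ge cc_1\|h\|-\gamma-4\|h\|^2-4\|h\|\,\|A_{\I_2}\|^2/n .
\]
This is positive if $\|h\|\le c_0$, where $c_0$ is a small multiple of $c_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pop}]
By rotation invariance, the quantities in the statement depend only on $\delta$, $x^\top\xs$ and $\|x\|$. We may therefore take $p=3$ and use compactness. For $x\ne\pm\xs$ we have $u^2\ne v^2$ almost surely, so $\Gamma(x)$ is jointly continuous in $(\delta,x)$ there. For $x\notin\R\xs$, the density of $(u,v)$ is smooth in $x$. Differentiating this density shows that $\nabla^2f_\delta(x)$ is jointly continuous there, including at $\delta=0$.

Note that $l'(t)$ has strictly the sign of $t$. For $s<s'$ the event $s^2z^2<v^2<s'^2z^2$ has positive probability, so $\E[z^2l'(s^2z^2-v^2)]$ is strictly increasing in $s$. It is jointly continuous, negative at $s=0$, and tends to $1$ as $s\to\infty$. This gives $s_\delta$ and its continuity. For a unit vector $\theta\perp\xs$, symmetry gives $\Gamma(s\theta)\theta=\E[z^2l'(s^2z^2-v^2)]\theta$. So the nonzero stationary points orthogonal to $\xs$ are exactly those of $S_0$.

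Part (a) follows from $\Gamma(0)=-\E[l'(v^2)aa^\top]\prec0$, and from the fact that $x^\top\Gamma(x)x/\|x\|^2\to1$ as $\|x\|\to\infty$, uniformly in $\delta\le1$.

On the line $x=t\xs$, the number $\xs^\top\Gamma(x)\xs$ has the sign of $t^2-1$. So only $0$ and $\pm\xs$ are stationary there. Off this line we use the spectral representation of \cite{ddp}. Write $x=s(\sin\vartheta\,\xs+\cos\vartheta\,\theta)$ with $|\vartheta|<\pi/2$. The nonzero eigenvalues of $xx^\top-\xs\xs^\top$ are $(m\pm D)/2$, where
\[
m=s^2-1,\qquad D=(m^2+4s^2\cos^2\vartheta)^{1/2}>|m| .
\]
Thus $f_\delta(x)=\Phi(m,D):=\E\,l(mN_++DN_-)$, where $N_\pm=(g_1^2\pm g_2^2)/2$ for independent standard normal $g_1,g_2$. Exchanging $g_1$ and $g_2$ gives
\[
\partial_D\Phi=\tfrac12\E\big[N_-\{l'(mN_++DN_-)-l'(mN_+-DN_-)\}\big]>0,
\]
because the integrand is nonnegative, and positive when $D|N_-|>|m|N_+$. Now
\[
\partial_\vartheta f_\delta=-2s^2\sin(2\vartheta)\,\partial_D\Phi/D .
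\]
This is nonzero for $\vartheta\ne0$, so there are no further stationary points, and (b) follows by compactness. On $S_0$ the gradient vanishes, so $s^2\xs^\top\nabla^2f_\delta\,\xs=\partial_\vartheta^2f_\delta=-4s^2\partial_D\Phi/D<0$. Part (c) follows by compactness as well.
\end{proof}

\section{Proofs for Section \ref{sec:noise}}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Take $\xs$ as the first coordinate vector and write $A=(v,G)$. Let
\[
Y=\min_{\|y\|=1}\big\{\eta\|G^\top y\|+\sqrt B\|y\|_1-v^\top y\big\}.
\]
If $Y\ge0$, the minimax theorem gives
\[
\min_{\|w\|\le\eta}\|v+Gw\|_\infty=\max_{\|y\|_1\le1}\{v^\top y-\eta\|G^\top y\|\}\le\sqrt B ,
\]
and $h_\star=(1,w)$ has the required properties.

Apply (T5) conditionally on $v$, and put $\tilde v=v-\eta g$. A unit vector $y$ satisfies $\|y\|_1\ge1$ and $\tilde v^\top y\le\frac12\sqrt B\|y\|_1+\|(|\tilde v|-\frac12\sqrt B)_+\|$. The coordinates of $\tilde v$ have variance at most $2$, so
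\[
\E Y\ge\tfrac12\eta\sqrt p+\tfrac12\sqrt B-C(ne^{-B/16})^{1/2}\ge\tfrac14\eta\sqrt p+\tfrac12\sqrt B
\]
when $B/L$ is large. Since $Y$ is a $\sqrt2$-Lipschitz function of $A$, (T1) finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Constants here may depend on $H$. Note that $\alpha\ge B^2$ is large and that $B/\delta\le\alpha$. Put $\lambda=\delta/(HB)$. By (iii) and $e^t\le1+t+t^2e^{|t|}$, the deviation at a fixed $(x,h)$ exceeds $\eta/2$ with probability at most
\[
2\exp\{-n\lambda\eta/2+n\lambda^2H/\delta\}=2\exp\{-\eta pB/(2H)+p/H\}.
\]
The set $\mathcal X$ contains an $\alpha^{-10}$-net of size at most $e^{CpL}$. As $B/L$ is large, the deviation is at most $\eta/2$ on the whole net, with probability at least $1-2e^{-c\eta pB}$.

Let $\eta'>0$ be small. By (T2), with probability at least $1-2e^{-c\eta'pB}$ we have $\|A\|\le2\sqrt n$ and $\|A_S\|^2\le C(pL+\eta'pB)$ for all $|S|\le5p$. For any vector $w$, at most $p$ indices then have $|a_i^\top w|>2\sqrt\alpha\|w\|$. Let $(x',h')$ be a net point closest to $(x,h)$, and apply this observation to $x$, $h$, $\xs$, $x-x'$ and $h-h'$. Outside a set $S$ of at most $5p$ indices, (ii) gives $|\psi_i[x,h]-\psi_i[x',h']|\le C/\alpha$. On $S$, (i) gives
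\[
\frac1n\sum_{i\in S}\big(|\psi_i[x,h]|+|\psi_i[x',h']|\big)\le\frac{CB}{n\delta}\|A_S\|^2\le C(L/B+\eta').
\]
Finally, $|\E\psi_i[x,h]-\E\psi_i[x',h']|\le C/\alpha$. Here we use (ii) when all arguments lie in $[-\alpha,\alpha]$, and (i) with the Gaussian tail otherwise. These errors total less than $\eta/2$ when $\eta'$ is small and $B/L$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\epsilon\le\min\{c_0,c_2\}$. We choose $\eta$ small in terms of $K$ and $\epsilon$, and then $C_0$ large in terms of $\eta$. In particular $\pf+\gamma\le\eta\delta$, and Lemma \ref{lem:local} applies. All events below depend on $A$ alone, so the conclusions hold for all $\tau,\xi$ at once. Since $n\ge pB\ge(p+B)/2$, their total failure probability is at most $Ce^{-c(p+B)}$.

\emph{Step 1: location of the stationary points.} Apply Lemma \ref{lem:conc} to $\psi_i=l'(u^2-v^2)y^2$ on $\{\|x\|\le M,\ \|h\|=1\}$. Its conditions hold because $|\psi_i|\le y^2$ and $l''\le C/\delta\le C\alpha$. So $\widehat\Gamma$, computed from exact data, is within $\eta$ of $\Gamma$. Noise and corruptions change $\widehat\Gamma$ by at most $C(\gamma/\delta)\|A\|^2/n+2\|A_{\I_2}\|^2/n$. By (T2),
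\begin{equation}\label{gammaclose}
\sup_{\|x\|\le M}\|\widehat\Gamma(x)-\Gamma(x)\|\le C\eta .
\end{equation}
Let $\|x\|=M$ and $t\ge1$. As observed in \cite{zx}, monotonicity of $l'$ gives $x^\top\widehat\Gamma(tx)x\ge x^\top\widehat\Gamma(x)x$. The right side is positive by Lemma \ref{lem:pop}(a), so all stationary points have norm less than $M$. By \eqref{gammaclose} and Lemma \ref{lem:pop}(b), they lie within $\epsilon$ of $S_0\cup\{0,\pm\xs\}$.

Within $\epsilon$ of the origin we have $\widehat\Gamma(x)\preceq-c_2I_p/2$. So the only stationary point there is $0$, and $\nabla^2F_\delta(0)\preceq-c_2I_p$. Within $\epsilon$ of $\pm\xs$, Lemma \ref{lem:local} leaves only $\pm\hat x$.

\emph{Step 2: negative curvature near $S_0$.} Let $\mathcal X=\{(x,h):\dist(x,S_0)\le c_2,\ \|h-\xs\|\le\eta\}$ and
\[
\psi_i(u,y,v)=\begin{cases}u^2K^\eta_\delta(u^2-v^2)\min\{y^2,B\},&i\in\I_1,\\ \delta^{-1}\|K\|_\infty\,u^2\min\{y^2,B\},&i\in\I_2.\end{cases}
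\]
Since $\gamma\le\eta\delta$, the vector $h_\star$ of Lemma \ref{lem:flat} satisfies
\begin{equation}\label{curv}
h_\star^\top\nabla^2F_\delta(x)h_\star\le2h_\star^\top\widehat\Gamma(x)h_\star+\frac8n\sum_i\psi_i[x,h_\star].
\end{equation}
Conditions (i) and (ii) of Lemma \ref{lem:conc} hold because $K^\eta$ has the same supremum and Lipschitz bound as $K$, and $B,1/\delta\le\alpha$.

For (iii), note that $\delta\psi_i/(HB)\le Cu^2/H$. For an inlier, $\psi_i^2\le C\delta^{-1}u^4y^4K^1_\delta(u^2-v^2)$ and $\E[y^4\mid u,v]\le C(1+u^4+v^4)$. So for large $H$, Lemma \ref{lem:kernel} bounds the expectation in (iii) by $C/\delta$. The outliers together contribute at most $C\pf/\delta^2\le C/\delta$. Thus (iii) holds.

Next, $\E[y^2\mid u,v]\le v^2+C\eta(1+u^2+v^2)$ on $\mathcal X$. Lemma \ref{lem:kernel}(b) therefore gives
\[
\frac1n\sum_i\E\psi_i[x,h]\le\E[u^2v^2K_\delta(u^2-v^2)]+C\int(K^\eta-K)+C\eta+\frac{C\pf}{\delta}.
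\]
Combine this with \eqref{gammaclose}, \eqref{curv} and Lemma \ref{lem:conc}. At a stationary point within $\epsilon$ of $S_0$ we get
\[
h_\star^\top\nabla^2F_\delta(x)h_\star\le\xs^\top\nabla^2f_\delta(x)\xs+C\eta+C\int(K^\eta-K)\le-c_2/2
\]
for small $\eta$. As $\|h_\star\|\le2$, this proves (b).

It follows that $\pm\hat x$ are the only local minima. They are global because $A$ has full column rank, which makes $F_\delta$ coercive. Finally, by (T2), $\|A_{\I_2}\|\le2\sqrt{n_2}+\sqrt p$ and $\|A_{\I_2}\xs\|\le3\sqrt{n_2}$ outside an event of probability $2e^{-n_2/2}$. Substituting in \eqref{radius} gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
(a) Fix $x_0=s_\delta\theta\in S_0$. Write $z=a^\top\theta$, $u=a^\top x_0$, $r=u^2-v^2$ and $\omega=C_1\delta$. If $\pf\ge\omega$, let $J$ be a fixed set of $\lfloor\omega n\rfloor$ outliers. Otherwise $\gamma\ge\omega$, and we let $J=\{i:1\le|u_i|\le2,\ |r_i|\le\omega\}$. Set $b_i=u_i^2$ for $i\in J$ and $b_i=v_i^2$ for $i\notin J$. This is admissible in both cases, and $\pi_J:=\E|J|/n\ge c\omega$.

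Let $y=a^\top h$ and move from $x_0$ to $x_0+h$. By convexity of $l$, a summand with $i\notin J$ increases by at least $2l'(r)uy-y^2$. By \eqref{loss}, a summand with $i\in J$ increases by at least $2|uy|-y^2-C\delta$. Since $x_0\in S_0$, we have $\E[l'(r)uy]=0$. Writing $\E_J$ for expectation given membership in $J$,
\[
\E F_\delta(x_0+h)-\E F_\delta(x_0)\ge\pi_J\big\{2\E_J|uy|-2\E_J[l'(r)uy]-C\delta\big\}-\|h\|^2 .
\]
Write $h=t_1\xs+t_2\theta+w$ with $w\perp\xs,\theta$. Under $\E_J$, the signs of $v$, $z$ and $a^\top w$ are independent and uniform given their magnitudes. Jensen's inequality gives
\[
\E_J|uy|\ge\max\{|t_1|\E_J|uv|,\ |t_2|\E_J|uz|,\ \E_J|u\,a^\top w|\}\ge c\|h\|.
\]
By the same symmetry, $\E_J[l'(r)uy]=t_2\E_J[l'(r)uz]$. This vanishes for the first choice of $J$. For the second it is $O(\omega\|h\|)$, because $l'$ is odd and the density of $r$ given $u$ is constant on $[-\omega,\omega]$ up to a factor $1+O(\omega)$.

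For small $\omega$, the term in braces is thus at least $c\|h\|-C\delta$. Choose $C_2$ so that it is at least $\delta$ when $\|h\|=C_2\delta$. Then choose $C_1$ large and $\delta_0$ small. We get $\E F_\delta(x_0+h)\ge\E F_\delta(x_0)+\delta^2$ on the sphere $\|h\|=C_2\delta$.

On the ball $\|h\|\le C_2\delta$ the summands are independent with bounded sub-exponential norms. Moreover, $F_\delta$ is $C$-Lipschitz there when $\|A\|\le2\sqrt n$. Bernstein's inequality on a $c\delta^2$-net of the sphere shows that $F_\delta(x_0+h)>F_\delta(x_0)$ on the whole sphere, with the stated probability. The minimum over the ball is then interior, and it satisfies $\Delta(x)\ge1-C_2\delta\ge1/2$.

(b) With the stated probability, $\|A\|\le2\sqrt n$, $\sum_iv_i^6\le Cn$, and $\sum_{i\in\I_k}v_i^2\ge|\I_k|/2$ for $k=1,2$. By \eqref{loss}, $-\xs^\top\nabla F_\delta(\xs)\ge c(\gamma/\delta+\pf)$. The identity
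\[
u^2K_\delta(u^2-b)=bK_\delta(u^2-b)+\bar K\big((u^2-b)/\delta\big)
\]
gives $|\Omega(u,b_i)|\le C(1+v_i^2)/\delta$ for all $u$. Hence at a stationary point $x$,
\[
|\xs^\top\nabla F_\delta(\xs)|\le\frac C{n\delta}\sum_i(1+v_i^2)|v_i|\,|a_i^\top(x-\xs)|\le\frac C\delta\|x-\xs\| .
\]
The same bound applies to $-x$, and the claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:noiseless}(b)}\label{app:lower}

\subsection{The Planted Model}

We choose in turn a large absolute constant $k_\star$, small constants $c_T,c_4\le1$, and a large $\alpha_0$. Generic constants may depend on $K$ and $k_\star$, but not on $c_T$, $c_4$, $\alpha$ or $\delta$. Put
\[
d=p-1,\qquad T=c_T\log\alpha,\qquad\beta=k_\star/\alpha,\qquad R=T^{-20}/\alpha .
\]
We take $c_T$ so small that each factor $e^{CT}$ below is at most $\alpha^{0.01}$. With $c_3=c_4c_T^2/9$, the hypothesis implies
\begin{equation}\label{small}
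\alpha\delta\le c_4T^2 .
\end{equation}
Indeed, this is clear if $\delta\le\alpha^{-2}$, and otherwise $\log(e/\delta)\le3\log\alpha$. Limits and $o(\cdot)$ refer to $p\to\infty$ with $\alpha$ and $\delta$ fixed, and ``w.h.p.'' means with probability tending to one.

\emph{The law of one row.} Let $s\in[s_-,s_+]$, where $s_-=\frac12\min_{\delta\le1}s_\delta$ and $s_+=2\max_{\delta\le1}s_\delta$. Let $\mathcal H=\{v:T\le v^2\le2T\}$ and $\kappa=\beta/P(v\in\mathcal H)\le e^{CT}/\alpha$. Define a law $\mu$ of $(z,v)$ as follows. Draw $v\sim N(0,1)$. If $v\in\mathcal H$, call the row \emph{planted} with probability $\kappa$. For a planted row set $z=\pm\sqrt{v^2+r}/s$, with an independent uniform sign and $r$ uniform on $[-R,R]$. For any other row draw $z\sim N(0,1)$ independently.

A row is planted with probability $\beta$. Relative to the standard Gaussian law of $(z,v)$, whose expectation we denote by $\E$, the density of $\mu$ is
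\[
W=1+V,\qquad V(z,v)=\kappa\one[v\in\mathcal H]\{j(z,v)-1\}.
\]
Here $j(\cdot,v)$ is the density of a planted $z$ relative to $N(0,1)$. It is even, it is supported where $z^2\le CT$, and $j\le e^{CT}/R$. Hence $W\le e^{CT}$ and $\E_\mu e^{z^2/4}\le\sqrt2+\beta e^{CT}\le2$.

Put $u=sz$ and $\phi(z,v)=z\,l'(u^2-v^2)$. Then $\E_\mu[\phi z]=\E[\phi z]+O(\beta T)$. By Lemma \ref{lem:pop} and compactness, $\E[\phi z]\le-c$ at $s_-$ and $\E[\phi z]\ge c$ at $s_+$. By continuity we can fix $s$ with $\E_\mu[\phi z]=0$. Gaussian integration by parts gives $\E[\phi z]=\frac12\E\,\Omega(u,v^2)$. Together with symmetry, this yields
\begin{equation}\label{tuned}
\E_\mu[\phi z]=\E_\mu[\phi v]=0,\qquad|\E\,\Omega(u,v^2)|\le C\beta T .
\end{equation}
Let $\varsigma^2=\E\phi^2\in[c,1]$.

\emph{The law of the matrix.} Take $\xs$ as the first coordinate vector and write $A=(v,G)$. For a unit vector $\theta\in\xs^\perp=\R^d$, let $z=G\theta$ and $\boldsymbol\phi=(\phi(z_i,v_i))_{i\le n}$. Let $\zeta_\theta$ be the projection of $G^\top\boldsymbol\phi/\|\boldsymbol\phi\|$ onto $\theta^\perp$. Given $(z,v)$, it is a standard Gaussian vector in dimension $d-1$. Define the events
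\begin{align*}
\mathcal G_\theta&=\{\|\zeta_\theta\|\le\alpha^{-0.6}\sqrt d\},\\
\mathcal T_\theta&=\Big\{(1-\alpha^{-1/2})\varsigma^2n\le\|\boldsymbol\phi\|^2\le2n,\ \ \prod_iW(z_i,v_i)\le\alpha^{0.01d}\Big\}.
\end{align*}
By Cram\'er's theorem for chi-squared variables,
\begin{equation}\label{pid}
\pi_d:=P(\mathcal G_\theta)=\alpha^{-0.6d}\exp\{(1-\alpha^{-1.2})d/2+o(d)\}.
\end{equation}
The same formula holds with a standard Gaussian vector in dimension $d-2$ in place of $\zeta_\theta$.

The planted model $Q_\theta$ is the law of $A$ with density $\pi_d^{-1}\one[\mathcal G_\theta]\prod_iW(z_i,v_i)$ relative to $P$. Under it the pairs $(z_i,v_i)$ are i.i.d.\ with law $\mu$. Let $Z_\theta$ be this density multiplied by $\one[\mathcal T_\theta]$, and let $Z$ be the average of $Z_\theta$ over the unit sphere. Let $\mathcal E$ be the closed set of matrices $A$ with $\|A\|\le2\sqrt n$ for which some unit vector $\theta\perp\xs$ satisfies
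\begin{equation}\label{barrier}
\min_{\|h\|=R}F_\delta(s\theta+h)\ge F_\delta(s\theta)+R^2/T^2 .
\end{equation}

\begin{lemma}\label{lem:trap}
$Q_\theta(\mathcal E\cap\mathcal T_\theta)\to1$.
\end{lemma}

\begin{lemma}\label{lem:second}
$\E Z^2\le e^{o(p)}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:noiseless}(b)]
By rotation invariance, $\E[Z\one_{\mathcal E}]=Q_\theta(\mathcal E\cap\mathcal T_\theta)$. Cauchy--Schwarz and the two lemmas give $P(\mathcal E)\ge e^{-o(p)}$. Fix $\lambda\in(0,1)$. By (T1), with probability at least $1-e^{-\lambda^2n/4+o(p)}$ there is $A'\in\mathcal E$ with $\|A-A'\|_F\le\lambda\sqrt n$.

Since $l$ is $1$-Lipschitz, the noiseless objectives built from $A$ and $A'$ differ at $x$ by at most $5\lambda(1+\|x\|^2)$. Take $\lambda=cR^2/T^2$ with $c$ small. Then \eqref{barrier} holds for $A$ with half the margin. The minimum of $F_\delta$ over the ball of radius $R$ about $s\theta$ is therefore interior. It is a local minimum with $|x^\top\xs|\le R\le1/\alpha$.
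\end{proof}

\subsection{Proof of Lemma \ref{lem:trap}}

We have $\E_\mu\phi^2=\varsigma^2+O(\beta T)$. Also $W\le1$ outside the set $\{v\in\mathcal H,\ |u^2-v^2|\le R\}$, whose $\mu$-measure is at most $\beta+CR\le2\beta$. So w.h.p.\ $\prod_iW\le e^{3\beta n\,CT}\le\alpha^{0.01d}$, and $\mathcal T_\theta$ holds by the law of large numbers.

\emph{Step 1: a coupling.} Take $\theta$ as the second coordinate vector. Let $A^0=(v,z,G^0)$ have i.i.d.\ rows $a_i^0=(v_i,z_i,g_i)$, where $(z_i,v_i)\sim\mu$ and $g_i\sim N(0,I_{p-2})$ is independent. Let $\zeta$ be an independent standard Gaussian vector in $\R^{p-2}$ conditioned on $\|\zeta\|\le\alpha^{-0.6}\sqrt d$. With $\hat\phi=\boldsymbol\phi/\|\boldsymbol\phi\|$, the matrix
\[
A=\big(v,\ z,\ G^0+\hat\phi\,(\zeta-G^{0\top}\hat\phi)^\top\big)
\]
has law $Q_\theta$, and w.h.p.\ $\|\zeta-G^{0\top}\hat\phi\|\le3\sqrt d$.

Let $h=(t_1,t_2,w)$ have norm $R$, and put $t^2=t_1^2+t_2^2$, $y=Ah$ and $y^0=A^0h$. The rows of $A^0$ have bounded sub-Gaussian norm and second moment matrix $I_p+O(\beta T)$. Using (T3) and $|\phi|\le|z|$, w.h.p.\ for all such $h$,
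\begin{equation}\label{couple}
\|A\|^2\le(1+C\alpha^{-1/2})n,\qquad|y_i-y_i^0|\le C\alpha^{-1/2}|z_i|R .
\end{equation}
The gradient is $\nabla F_\delta(s\theta)=\frac{2s}n(v^\top\boldsymbol\phi,\ z^\top\boldsymbol\phi,\ \|\boldsymbol\phi\|\zeta)$. By \eqref{tuned} its norm is w.h.p.\ at most $C\alpha^{-1.1}$.

With $r_i=u_i^2-v_i^2$, define the function of one real variable
\[
D_i(y)=l(r_i+2u_iy+y^2)-l(r_i)-2l'(r_i)u_iy+y^2 .
\]
Then $D_i(0)=D_i'(0)=0$ and $D_i''(y)=\Omega(u_i+y,v_i^2)+2\ge0$. So $D_i\ge0$, and $D_i$ is nondecreasing in $|y|$ on each half-line. Since $C\alpha^{-1.1}R+C\alpha^{-1/2}R^2\le T^{-4}R^2$,
\begin{equation}\label{expand}
F_\delta(s\theta+h)-F_\delta(s\theta)\ge\frac1n\sum_iD_i(y_i)-(1+T^{-4})R^2 .
\end{equation}

\emph{Step 2: the planted rows.} Put $\Lambda^2=Tt^2+R^2$ and $X=\max\{1,\alpha\delta\}$. For a planted row let $\varepsilon_i=-\operatorname{sign}(r_iz_i)$. The signs of $\varepsilon_iv_i$ and $\varepsilon_iz_i$ are independent and uniform, and their magnitudes are at least $c\sqrt T$. The vector $\varepsilon_ig_i$ is an independent standard Gaussian. So, with probability at least $\frac14P(N(0,1)\ge1)>\frac1{30}$,
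\[
\varepsilon_iy_i^0\ge c\sqrt T(|t_1|+|t_2|)+\|w\|\ge2c_5\Lambda .
\]
The event $\varepsilon_iy_i^0\ge2c_5\Lambda$ says that $\varepsilon_ia_i^0$ lies in a half-space. There are w.h.p.\ at least $k_\star p/2$ planted rows. If $k_\star$ is large, (T4) shows that w.h.p., for every $h$, this event holds for at least $p$ of them. By \eqref{couple}, these rows have $\varepsilon_iy_i\ge c_5\Lambda$.

For such a row put $\bar y=\varepsilon_ic_5\Lambda$ and $\varrho=2u_i\bar y+\bar y^2$. The sign of $\varrho$ is opposite to that of $r_i$, and $|\varrho|\asymp\sqrt T\Lambda$. In particular $2|r_i|\le2R\le|\varrho|\le1/\alpha$. Since $l'$ is odd and nondecreasing, \eqref{loss} gives
\[
D_i(y_i)\ge D_i(\bar y)\ge l(r_i+\varrho)-l(r_i)-l'(r_i)\varrho\ge l(\varrho/2)-l(0)\ge\frac{cT\Lambda^2}{\max\{\delta,1/\alpha\}} .
\]
Therefore
\begin{equation}\label{planted}
\frac1n\sum_{i\text{ planted}}D_i(y_i)\ge\frac{cT}X\,(Tt^2+R^2).
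\end{equation}
If $X=1$, then \eqref{expand} and \eqref{planted} already give \eqref{barrier}. From now on $X=\alpha\delta>1$.

\emph{Step 3: the other rows.} We show that they nearly cancel the negative term of \eqref{expand} in the directions $w$. Let $R_1=T^{10}R\le T^{-10}\delta$ and
\[
\chi_i=\tfrac12\,\one[u_i^2+v_i^2\le\sqrt T]\,\min_{|y|\le R_1}D_i''(y).
\]
Planted rows have $\chi_i=0$. Moreover $W=1$ wherever $\chi>0$, so the moments of $\chi$ may be computed under $\E$. From $\chi\le2+4u^2K_\delta(r)$ and Lemma \ref{lem:kernel}(b),
\begin{equation}\label{chiupper}
\chi\le C\sqrt T/\delta,\qquad\E\chi\le C,\qquad\E\chi^2\le C/\delta .
\end{equation}
If $u^2\le\sqrt T$ and $|y|\le R_1$, then $|(u+y)^2-u^2|\le T^{-9}\delta$. As $K$ is nonnegative and Lipschitz,
\[
D''(y)\ge D''(0)-CT^{-9}-8u^2\Psi_\delta(r),\qquad\Psi=\min\{K,CT^{-9}\}.
\]
By Lemma \ref{lem:kernel}, the last term has expectation $O(T^{-4})$, and the indicator in $\chi$ costs at most $Ce^{-c\sqrt T}$ in expectation. Since $\E D''(0)=2+O(\beta T)$ by \eqref{tuned},
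\begin{equation}\label{chilower}
\E\chi\ge1-CT^{-4}.
\end{equation}

We have $D_i(y_i)\ge\chi_iy_i^2$ except on $S=\{i:\chi_i>0,\ |y_i|>R_1\}$. For $i\in S$, \eqref{couple} gives $|y_i-g_i^\top w|\le CT^{1/4}R$, and so $|y_i|\le2|g_i^\top w|$. Let $k_0=\lfloor p/\log\alpha\rfloor$. By (T2), w.h.p.\ every set of at most $k_0$ rows of $G^0$ has squared operator norm at most $Cp$. Thus $\sum y_i^2\le CpR^2$ over any subset of $S$ of size at most $k_0$. As $k_0R_1^2>CpR^2$, this forces $|S|<k_0$. Hence
\begin{equation}\label{exceptional}
\frac1n\sum_{i\in S}\chi_iy_i^2\le\frac{C\sqrt T}XR^2 .
\end{equation}

Let $\Xi=\operatorname{diag}(\chi_i)$, let $\Pi$ be the projection onto the orthogonal complement of $\Xi^{1/2}v$ and $\Xi^{1/2}z$, and let $\Sigma=\Xi^{1/2}\Pi\,\Xi^{1/2}$. Then $\sum_i\chi_i(y_i^0)^2\ge w^\top G^{0\top}\Sigma G^0w$, and
\[
\operatorname{tr}\Sigma\ge\sum_i\chi_i-2\max_i\chi_i,\qquad\|\Sigma\|_F^2\le\sum_i\chi_i^2,\qquad\|\Sigma\|\le\max_i\chi_i .
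\]
The matrix $\Sigma$ is independent of $G^0$. By (T3), \eqref{chiupper}, \eqref{chilower} and the law of large numbers, w.h.p.\ for all $h$,
\[
\frac1n\sum_i\chi_i(y_i^0)^2\ge\|w\|^2-C\Big(T^{-4}+X^{-1/2}+\frac{\sqrt T}X\Big)R^2 .
\]
The same bound holds for $y$ in place of $y^0$. This follows from \eqref{couple}, \eqref{chiupper} and the inequality $y_i^2\ge(1-\alpha^{-1/4})(y_i^0)^2-\alpha^{1/4}(y_i-y_i^0)^2$.

Combine this bound with \eqref{expand}, \eqref{planted}, \eqref{exceptional} and $\|w\|^2=R^2-t^2$:
\[
F_\delta(s\theta+h)-F_\delta(s\theta)\ge\Big(\frac{cT^2}X-1\Big)t^2+\Big(\frac{cT}X-\frac C{\sqrt X}-\frac{C\sqrt T}X-\frac C{T^4}\Big)R^2 .
\]
By \eqref{small}, $X\le c_4T^2$, so $X^{-1/2}\le\sqrt{c_4}\,T/X$ and $T/X\ge1/T$. For small $c_4$ and large $\alpha_0$, the first coefficient is nonnegative and the second is at least $c/(2T)\ge T^{-2}$. This proves \eqref{barrier}. \qed

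\subsection{Proof of Lemma \ref{lem:second}}

Note that $Z_{-\theta}=Z_\theta$. For independent uniform $\theta,\theta'$, the overlap $q=|\theta^\top\theta'|$ has density at most $C\sqrt d\,\sigma^{d-3}$, where $\sigma=\sqrt{1-q^2}$. It therefore suffices to show that
\begin{equation}\label{goal}
\sigma^{d-3}\,\E[Z_\theta Z_{\theta'}]\le e^{o(d)}\quad\text{uniformly in }q=\theta^\top\theta'\in[0,1).
\end{equation}
By \eqref{pid}, $Z_\theta\le\alpha^{0.61d}$ for large $d$, and $\E Z_{\theta'}\le1$. This proves \eqref{goal} when $\sigma\le\alpha^{-0.7}$. From now on $\sigma>\alpha^{-0.7}$, so the factor $\sigma^{-3}$ can be ignored. Primes denote quantities attached to $\theta'$.

\emph{Step 1: two rows.} Let $z,z'$ be standard normal with correlation $q$ and independent of $v$. For a function $f(z,v)$ with normalized Hermite coefficients $f_k(v)$ in $z$, put
\[
\|f\|_q^2:=\E[f(z,v)f(z',v)]=\sum_{k\ge0}q^k\,\E f_k(v)^2 .
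\]
Thus $\|\cdot\|_q$ is a seminorm. The conditional density of $z'$ given $z$, relative to $N(0,1)$, is at most $e^{z'^2/2}/\sigma$. Hence $\E[j(z',v)\mid z,v]\le e^{CT}/\sigma$ for $v\in\mathcal H$. Since $|\phi|\le|z|$, both $\|V\|_q^2$ and $\|V\phi\|_q^2$ are at most $e^{CT}\alpha^{-2}/\sigma$, for every $q\in[0,1)$.

The function $V$ is even in $z$ with $\E[V\mid v]=0$, and $V\phi$ is odd in $z$. So $\|V\|_q^2/q^2$ and $\|V\phi\|_q^2/q$ are nondecreasing in $q$. Applying the preceding bound at $\max\{q,1/2\}$ gives
\begin{equation}\label{hermite}
\|V\|_q^2\le\alpha^{-1.9}q^2/\sigma,\qquad\|V\phi\|_q^2\le\alpha^{-1.9}q/\sigma .
\end{equation}
In particular $m_q:=\E[WW']=1+\|V\|_q^2$ satisfies
\begin{equation}\label{mq}
1\le m_q\le2,\qquad m_q^n\le\exp(2\alpha^{-0.2}q^2d).
\end{equation}
Let $P_q$ be the law under which the triples $(z_i,z_i',v_i)$ are i.i.d.\ with density $WW'/m_q$ relative to the Gaussian law above. Write $\E_q$ for its expectation.

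\emph{Step 2: two gradients.} Condition on $(z,z',v)$, and let $\rho$ be the cosine of the angle between $\boldsymbol\phi$ and $\boldsymbol\phi'$. The projections of $\zeta_\theta$ and $\zeta_{\theta'}$ onto $\{\theta,\theta'\}^\perp$ are distributed as $g$ and $\rho g+\sqrt{1-\rho^2}\,g'$, for independent standard Gaussian $g,g'\in\R^{d-2}$.

Shifting a centered ball does not increase its Gaussian measure, and dilating it by $\lambda\ge1$ multiplies that measure by at most $\lambda^{d-2}$. By \eqref{pid}, the conditional probability of $\mathcal G_\theta\cap\mathcal G_{\theta'}$ is therefore at most $e^{o(d)}\pi_d^2(1-\rho^2)^{-d/2}$. It is also at most $\pi_d\le\pi_d^2\alpha^d$. Hence
\[
\E[Z_\theta Z_{\theta'}]\le e^{o(d)}m_q^n\,\E_qY,\qquad Y=\one[\mathcal T_\theta\cap\mathcal T_{\theta'}]\min\{(1-\rho^2)^{-d/2},\alpha^d\},
\]
where the $o(d)$ term does not depend on $q$. It remains to bound $\sigma^dm_q^n\E_qY$ by a constant.

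\emph{Step 3: small angles.} Write $z=qz'+\sigma N$ with $N$ standard normal. If $z'\in[1,2]$ and $N\ge3$, then $z\ge z'+\sigma$. Among such rows consider two types.
\begin{itemize}
\item If $|v|\le s/2$, then $\phi\ge0$ and $\phi'\ge1/2$.
\item If $|v|/s\in[z'+\sigma/2,\,z'+\sigma]$, then $\phi\ge0$ and $\phi'\le-l'(s^2\sigma)\le-1/2$.
\end{itemize}
Here we used that $\sigma/\delta$ is large, by \eqref{small}. On both types $W=W'=1$, so each has $P_q$-probability at least $c\sigma$. Outside an event of probability $2e^{-cn\sigma}$, each type occurs at least $cn\sigma$ times.

For any real $\lambda$, one of the two types has $|\phi'-\lambda\phi|\ge1/2$. So outside that event, on $\mathcal T_{\theta'}$,
\[
1-\rho^2=\min_\lambda\frac{\|\boldsymbol\phi'-\lambda\boldsymbol\phi\|^2}{\|\boldsymbol\phi'\|^2}\ge c_6\sigma
\]
for a constant $c_6\le1$. Since $n\sigma\ge\alpha^{0.3}d$,
\[
\E_qY\le(c_6\sigma)^{-d/2}+2\alpha^de^{-cn\sigma}\le3(c_6\sigma)^{-d/2}.
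\]
By \eqref{mq}, $m_q^n\le e^d$. Therefore $\sigma^dm_q^n\E_qY\le3$ whenever $\sigma\le\sigma_0:=c_6e^{-2}$.

\emph{Step 4: the remaining angles.} Let $\sigma>\sigma_0$. The function $\phi$ is odd in $z$. It is not linear in $z$, because $\phi/z$ changes sign. By compactness in $(\delta,s)\in[0,1]\times[s_-,s_+]$, its Hermite components of degree at least three have squared norm at least $c$. Hence
\[
\|\phi\|_q^2\le q(\varsigma^2-c\sigma^2)\le(1-c\sigma_0^2)\,q\,\varsigma^2 .
\]
Define
\[
U=\frac{\boldsymbol\phi^\top\boldsymbol\phi'}{(1-\alpha^{-1/2})\varsigma^2n},
\]
so that $|\rho|\le|U|$ on $\mathcal T_\theta\cap\mathcal T_{\theta'}$. We have $\E_q[\phi\phi']=\|\phi+V\phi\|_q^2/m_q$. By \eqref{hermite} and the triangle inequality, there is a constant $c_7\in(0,1/2)$ such that, for large $\alpha_0$,
\[
0\le\E_qU\le(1-2c_7)q .
\]

If $|U|\le(1-c_7)q$, then $1-\rho^2\ge1-(1-c_7)q^2\ge\sigma^{2(1-c_7)}$ on $\mathcal T_\theta\cap\mathcal T_{\theta'}$, so $Y\le\sigma^{-(1-c_7)d}$. Otherwise $|U-\E_qU|\ge c_7|U|$. Since always $Y\le\exp(C\rho^2d\log\alpha)$, in this case
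\begin{equation}\label{tailY}
Y\le\exp\big(Cd\log\alpha\cdot\min\{(U-\E_qU)^2,1\}\big).
\end{equation}
Now $|\phi\phi'|\le(z^2+z'^2)/2$. Also $\E[W'\mid z,v]\le1+\kappa e^{CT}/\sigma\le2$, so $\E_qe^{z^2/4}\le4$, and likewise for $z'$. Bernstein's inequality gives $P_q(|U-\E_qU|\ge\lambda)\le2e^{-cn\lambda^2}$ for $0\le\lambda\le1$. As $n/(d\log\alpha)$ is large, the right side of \eqref{tailY} has expectation at most $3$.

Thus $\E_qY\le4\sigma^{-(1-c_7)d}$. By \eqref{mq} and $\sigma\le e^{-q^2/2}$,
\[
\sigma^dm_q^n\,\E_qY\le4\exp\big\{(2\alpha^{-0.2}-c_7/2)\,q^2d\big\}\le4 .
\]
This proves \eqref{goal}. \qed

\begin{thebibliography}{99}
\small
\bibitem{ac} D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. \emph{FOCS}, 2008.
\bibitem{ams} K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.
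\bibitem{chlw1} J.-F. Cai, M. Huang, D. Li and Y. Wang. Nearly optimal bounds for the global geometric landscape of phase retrieval. arXiv:2204.09416.
\bibitem{chlw2} J.-F. Cai, M. Huang, D. Li and Y. Wang. Solving phase retrieval with random initial guess is nearly as good as by spectral initialization. arXiv:2101.03540.
\bibitem{ddp} D. Davis, D. Drusvyatskiy and C. Paquette. The nonsmooth landscape of phase retrieval. \emph{IMA J. Numer. Anal.}, 2020.
\bibitem{dr} J. C. Duchi and F. Ruan. Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval. \emph{Inf. Inference}, 2019.
\bibitem{frieze} A. M. Frieze. On the independence number of random graphs. \emph{Discrete Math.}, 1990.
\bibitem{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, Springer, 1988.
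\bibitem{hlx} G. Huang, S. Li and H. Xu. Adversarial phase retrieval via nonlinear least absolute deviation. arXiv:2312.06190.
\bibitem{ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{lrz} Z. Li, F. Ruan and Y. Zhang. Robust phase retrieval with heavy-tailed noise. arXiv:2612.48858.
\bibitem{lv} Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem{mbb} A. Maillard, T. Bonnaire and G. Biroli. Topological exploration of high-dimensional empirical risk landscapes: General approach, and applications to phase retrieval. arXiv:2602.17779.
\bibitem{mcrae} A. D. McRae. Phase retrieval via overparametrized nonconvex optimization: Nonsmooth amplitude loss landscapes. Preprint.
\bibitem{subag} E. Subag. The complexity of spherical $p$-spin models: A second moment approach. \emph{Ann. Probab.}, 2017.
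\bibitem{sqw} J. Sun, Q. Qu and J. Wright. A geometric analysis of phase retrieval. \emph{Found. Comput. Math.}, 2018.
\bibitem{ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wdj} P. Wang, M. D\'iaz and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.
\bibitem{zx} Z. Zheng and L. Xue. Smoothed robust phase retrieval. arXiv:2409.01570, September 2024.
\end{thebibliography}

\end{document}
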